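\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rgrad}{\operatorname{grad}}
\begin{document}

\title{Comment on the step-size condition under which Riemannian gradient
descent avoids strict saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Comment on a step-size condition for Riemannian gradient descent}
\institute{}
\maketitle

\begin{abstract}
Zheng and Xia (arXiv:2204.00521) gave an explicit step-size condition under
which the Riemannian gradient iteration on a compact submanifold is an
immersion, and therefore avoids strict saddle points. Their theorem is reproved
in a few lines from the optimality condition of the projection and the
Pythagorean theorem. The same argument allows a wider range of step-sizes.
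\end{abstract}

\section{Introduction}

Lee et al. \cite{lee19} derived saddle avoidance for a variety of first-order
methods from the following fact about the dynamical system $x_{k+1}=g(x_k)$.

\begin{theorem}[\cite{lee19}]\label{thm:lee}
Let $g$ be a $C^1$ map from a manifold to itself such that $Dg(x)$ is
invertible for every $x$. Call a fixed point $x^*$ unstable if $Dg(x^*)$ has an
eigenvalue of modulus greater than $1$. Then the points whose orbits converge
to an unstable fixed point form a set of measure zero.
\end{theorem}

One of their applications is the minimization of a $C^2$ function $f$ over a
compact smooth submanifold $\M\subseteq\mathbb{R}^n$ without boundary. Here
Riemannian gradient descent with step-size $\alpha>0$ iterates the map
\begin{equation}\label{RG}
g(x)=P_{\M}\left(x-\alpha\rgrad f(x)\right),
\end{equation}
where $P_{\M}(y)$ is the point of $\M$ nearest to $y$. A strict saddle point,
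that is, a critical point at which the Riemannian Hessian has a negative
eigenvalue, is an unstable fixed point of \eqref{RG} \cite[Prop.~8]{lee19}. So
Theorem \ref{thm:lee} gives saddle avoidance as soon as $g$ is an immersion.

This property is stated for small $\alpha$ in \cite[Prop.~9]{lee19}. Zheng and
Xia \cite{zheng22} objected that the determinant used in that proof depends on
the choice of charts. They introduced the Retraction L-smooth assumption
(Assumption \ref{ass} below) and proved the following explicit result, whose
constants are listed in Table \ref{t1}.

\begin{theorem}{\bf(\cite[Thm.~2]{zheng22})}\label{thm:zx}
If Assumption \ref{ass} holds and
\begin{equation}\label{old}
\alpha<\min\left(\frac{1}{2H},\ \frac{1}{3LG},\ \frac{r}{G}\right),
\end{equation}
then $g$ is an immersion.
\end{theorem}

More recently, Mu\c{s}at and Boumal \cite{musat25} proved saddle avoidance for
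almost every step-size when the manifold and the retraction are real analytic.
For \eqref{RG} on a sphere, they proved it for every step-size below the
reciprocal of the Lipschitz constant of $\rgrad f$. Neither result contains
Theorem \ref{thm:zx}, for which we know of no proof other than the original one.

In this note we give a shorter proof, which needs no auxiliary lemma, no
formula for $Dg$ or $DP_{\M}$, and no singular values. It also replaces the
first two terms in \eqref{old} by $1/\sqrt{H^2+L^2G^2}$, which is larger than
their minimum by a factor of at least $6/\sqrt{13}>1.66$.

\medskip
\noindent{\bf Notation.} Vectors carry the Euclidean norm and linear maps the
induced operator norm. We regard $\rgrad f$ as a map from $\M$ to
$\mathbb{R}^n$, so that $D\rgrad f(x)$ maps $T_x\M$ to $\mathbb{R}^n$. We fix
$r>0$ such that $P_{\M}$ is single-valued and smooth on
$\{y:\operatorname{dist}(y,\M)<r\}$. Such an $r$ exists since $\M$ is compact
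\cite{absil12}. In step-size bounds, a fraction with zero denominator is
$+\infty$. The other symbols are collected in Table \ref{t1}.

\begin{table}[ht]
\caption{Symbols used in this note.}\label{t1}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$T_x\M$ & Tangent space of $\M$ at $x$, as a subspace of $\mathbb{R}^n$\\
$\Pi(x)$ & Orthogonal projector onto $T_x\M$, a smooth function of $x\in\M$\\
$\rgrad f(x)$ & Riemannian gradient, a vector in $T_x\M$\\
$R_x[u]$ & The retraction $P_{\M}(x+u)$, for $u\in T_x\M$ with $\|u\|<r$\\
$DR_x[u]$ & Derivative of $R_x$ at $u$, a linear map on $T_x\M$\\
$G$ & $\max_{x\in\M}\|\rgrad f(x)\|$\\
$H$ & $\max_{x\in\M}\|D\rgrad f(x)\|$\\
$L$ & The constant in Assumption \ref{ass}\\
\bottomrule
\end{tabular}
\end{table}

\section{Simplification}

\subsection{The earlier proof}

The proof in \cite{zheng22} is a perturbation argument. A first lemma factors
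the derivative as
\[
Dg(x)=DP_{\M}(x+u)\left(I-\alpha D\rgrad f(x)\right),\qquad
u=-\alpha\rgrad f(x).
\]
The left factor is then replaced by $DP_{\M}(x)$, which equals $\Pi(x)$ by a
result of Lewis and Malick \cite{lewis08}. The smallest singular value of the
resulting product is bounded below through the Riemannian Hessian and the
Poincar\'e separation theorem. Finally, Weyl's inequality and a second use of
the separation theorem control the error made in the replacement.

\subsection{A simpler proof}

We instead take a vector in the kernel of $Dg(x)$ and split it into its tangent
and normal parts at the \emph{next} iterate $g(x)$. The constant $H$ bounds the
first part and $LG$ bounds the second. The hypothesis is that of
\cite{zheng22}.

\begin{assumption}[Retraction L-smooth \cite{zheng22}]\label{ass}
For some $L>0$,
\[
\|DR_x[u]-DR_x[0]\|\le L\|u\|
\quad\text{whenever } x\in\M,\ u\in T_x\M,\ \|u\|<r.
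\]
\end{assumption}

\begin{remark}\label{rem}
We require this bound only on $T_x\M$. In \cite{zheng22} it is also applied to
vectors that need not be tangent, with $DR_x[u]$ read as the $n\times n$ matrix
$DP_{\M}(x+u)$. That reading implies ours with the same $L$. Similarly, reading
$D\rgrad f(x)$ as an $n\times n$ matrix cannot decrease $H$. The theorem below
therefore holds under either reading.
\end{remark}

\begin{theorem}\label{thm:main}
If Assumption \ref{ass} holds and
\begin{equation}\label{new}
\alpha G<r,\qquad (\alpha H)^2+(\alpha LG)^2<1,
\end{equation}
then $g$ is an immersion. Equivalently, $Dg(x):T_x\M\to T_{g(x)}\M$ is
invertible for every $x\in\M$.
\end{theorem}

\begin{proof}
Since $\alpha G<r$, the map $g$ is well defined and $C^1$. Suppose that
$Dg(x)\xi=0$ for a unit vector $\xi\in T_x\M$, and let $Q=\Pi(g(x))$.

The segment from a point to its nearest point on $\M$ is normal to $\M$ there,
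so
\begin{equation}\label{opt}
\Pi(g(z))\left(z-\alpha\rgrad f(z)-g(z)\right)=0\qquad\text{for all } z\in\M.
\end{equation}
Differentiate \eqref{opt} at $z=x$ along $\xi$. As $Dg(x)\xi=0$, the
derivatives of $g(z)$ and of $\Pi(g(z))$ both vanish. What remains is
$Q\xi=\alpha\,Q\,D\rgrad f(x)\xi$, whence
\begin{equation}\label{tan}
\|Q\xi\|\le\alpha H.
\end{equation}

Next, let $u=-\alpha\rgrad f(x)$. Since $R_x$ maps into $\M$ and $R_x[u]=g(x)$,
the vector $DR_x[u]\xi$ lies in $T_{g(x)}\M$, and the point of this space
nearest to $\xi$ is $Q\xi$. Moreover, $DR_x[0]\xi=\xi$, because $P_{\M}$ is the
identity on $\M$. Assumption \ref{ass} thus gives
\begin{equation}\label{nor}
\|\xi-Q\xi\|\le\|\xi-DR_x[u]\xi\|\le L\|u\|\le\alpha LG.
\end{equation}

By \eqref{tan}, \eqref{nor} and the Pythagorean theorem,
\[
1=\|Q\xi\|^2+\|\xi-Q\xi\|^2\le(\alpha H)^2+(\alpha LG)^2,
\]
which contradicts \eqref{new}.
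\qed
\end{proof}

Theorem \ref{thm:zx} follows, because \eqref{old} gives $\alpha G<r$ and
$(\alpha H)^2+(\alpha LG)^2<\frac14+\frac19<1$.

\begin{remark}
Differentiating the optimality condition is a classical way to study $P_{\M}$.
The fact behind \eqref{tan}, that the kernel of $DP_{\M}(y)$ is normal to $\M$
at $P_{\M}(y)$, is also known: it can be read off from the formula for
$DP_{\M}$ in \cite[Thm.~C]{leobacher21}; see also \cite{dudek94}. Our
contribution is to pair it with \eqref{nor}.
\end{remark}

The constant $1$ in \eqref{new} cannot be increased, as the next example shows.

\begin{example}
Let $\M$ be the unit circle, with points $x(\theta)=(\cos\theta,\sin\theta)$,
and let $r=1$. The map $R_x[u]=(x+u)/\sqrt{1+\|u\|^2}$ is smooth on the whole
tangent bundle, so Assumption \ref{ass} holds for some $L$. For an integer
$k\ge2$, take $f(x(\theta))=-k^{-2}\cos k\theta$. Then
\[
\rgrad f(x(\theta))=\frac{\sin k\theta}{k}\,x'(\theta),\qquad
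\|D\rgrad f(x(\theta))\|^2=\cos^2k\theta+\frac{\sin^2k\theta}{k^2},
\]
so $G=1/k$ and $H=1$. For $\alpha=1$ we have $\alpha G<r$, and
\[
g(x(\theta))=x\left(\theta-\arctan\frac{\sin k\theta}{k}\right)
\]
has zero derivative at $\theta=0$. Hence $g$ is not an immersion, although
$(\alpha H)^2+(\alpha LG)^2=1+L^2/k^2$ tends to $1$ as $k\to\infty$.
\end{example}

\end{document}
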